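# Does Maximizing Intra-Class Mutual Information Learn Invariance? A Short Proof and a Correction for GALA

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning looks for a subgraph whose relation to the label survives a change of environment. The main theorem of Chen et al. [1] states that their GALA objective finds one. Their proof, an exchange argument with a case analysis, shows that the invariant subgraph maximizes the inner objective. We obtain this from one application of the data processing inequality, for all featurizers and without either of their variation assumptions. The stated theorem says more, namely that solutions of the objective are invariant. We do not prove it as stated, because it is false: on two-piece graphs with parameters taken from [1], no solution is invariant. We recover the conclusion under two added assumptions, neither of which can be dropped, by a second application of the same inequality.

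## 1 Introduction

Graph classifiers often rely on patterns that predict the label only in the training environments. A common remedy is to extract an *invariant subgraph* and classify from it alone [1, 2]. Without environment labels, the extraction needs additional assumptions [3].

GALA [1] divides the training graphs into two subsets whose spurious subgraphs are independent given the label. It first maximizes the intra-class mutual information between subgraphs extracted from the two subsets. Among the maximizers, it then chooses the most predictive one. Theorem 4.1 of [1] states that the result is an invariant graph neural network (GNN).

The proof [1, Appendix E.5] trades a part of the invariant subgraph for a spurious part and expands the change into four conditional entropies. It separates cases by which correlation dominates and by what the other extracted subgraph contains. It ends with a weak inequality, and examines neither ties nor the outer maximization. This leaves a question:

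> *What is the shortest route to that inequality, and when does invariance follow from it?*

The route is to treat the two spurious subgraphs as independent noise, which cannot increase the information that two graphs share. Noise need not decrease that information either. A featurizer can therefore tie with the invariant one while carrying spurious information, and the outer maximization may then prefer it.

We make three contributions:

- We prove the inequality of [1] in one display (Eq. 5), with no exchange and no cases.
- We show that the stated theorem fails on an example with four graphs, however the training graphs are divided and paired (Prop. 3.2).
- We prove invariance under two added assumptions (Theorem 4.1), and show that neither suffices alone (Corollary 3.5).

Our result is thus at full strength for what the proof in [1] establishes, and is a corrected version of what its theorem states. We use no result of [1].

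## 2 Background and Preliminaries

**Out-of-distribution generalization on graphs.** We use the generation process of [1, 2]. A graph $G$ consists of an invariant subgraph $G_c$, generated from a latent variable $C$, and a nonempty spurious subgraph $G_s$, generated from a latent variable $S$. We count any assembly noise as part of $G_s$ and identify $G$ with $(G_c,G_s)$. The label $Y$ takes finitely many values, and $(C,G_c,Y)$ is independent of the environment $E$. There are two types of shift:

- Under *partially informative invariant features* (PIIF), $S$ is generated from $(Y,E)$ and fresh noise, so $G_c\perp G_s\mid Y$.
- Under *fully informative invariant features* (FIIF), $S$ is generated from $(C,E)$ and fresh noise. As in [2], $G_c$ determines $C$, so $I(G;Y)=I(G_c;Y)$.

A *featurizer* $g$ maps a graph to one of its subgraphs, and the classifier is $P(Y\mid g(G))$. The featurizer $g^*(G)=G_c$ is assumed to be available. The size $|\cdot|$ counts nodes; Section 4 applies equally to edges. An *invariant GNN* is one whose featurizer solves

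$$\max_g\ I(g(G);Y)\quad\text{s.t.}\quad (g(G),Y)\perp E. \tag{1}$$

The constraint is printed in [1] as $g(G)\perp E$. On the graphs of Def. 3.1, that form admits $G_s$ and ranks it above $G_c$, so we use the joint form. Our counterexample violates both forms.

**The GALA guarantee.** Fix two subsets $\{G^p\}$ and $\{G^n\}$ of the training data. A *pairing* is a joint law of $(Y,G^p,G^n)$ in which the graphs come from the respective subsets and both have label $Y$. The theorem in [1] does not specify one, so we allow any. Put

$$J(g)=I\big(g(G^p);g(G^n)\mid Y\big).$$

The GALA objective is

$$\max_g\ I(g(G);Y)\quad\text{s.t.}\quad g\in\operatorname*{arg\,max}_{|\hat g(\cdot)|\le s_c}J(\hat g), \tag{2}$$

where $I(g(G);Y)$ is computed under the training distribution.

**Claim 2.1** (Theorem 4.1 of [1]). *Let $|G_c|=s_c\ge1$ for all $G_c$, and assume:*

*i) the generation process above;*

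*ii) variation sufficiency, meaning that $P^e(Y\mid B)$ varies with the training environment $e$ for each spurious part $B=b(G_s)$ with $I(B;Y)>0$, and variation consistency, meaning that $H(C\mid Y)\ne H(S\mid Y)$ in each training environment;*

*iii) $I(G_s^p;G_s^n\mid Y)=0$.*

*Then solving Eq. 2 yields an invariant GNN.*

In [1], condition iii) is imposed on all most predictive spurious parts. The whole of $G_s$ is one such part and the others are functions of it, which gives the form above.

The proof in [1] also uses the PIIF property $C\perp S\mid Y$ across the two graphs of a pair, when it deletes the invariant parts of both from a conditional entropy. We record this explicitly. Appendix A.3 shows that even the weak inequality can fail without it.

**Assumption 2.2** (Cross independence). *Under the pairing, $(G_c^p,G_c^n)\perp(G_s^p,G_s^n)\mid Y$.*

**Tools and earlier work.** We need only the chain rule, nonnegativity and the data processing inequality for mutual information [4]. The last says that applying a function to either argument cannot increase mutual information, conditional or not. We also use its equality case: if $Z$ is a function of $W$, then $I(W;Y)-I(Z;Y)=I(W;Y\mid Z)$, so

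$$I(Z;Y)=I(W;Y)\iff P(Y\mid Z)=P(Y\mid W)\ \text{ almost surely}. \tag{3}$$

These facts hold for continuous graph attributes too.

The argument in [1] adapts that of CIGA [2], and we know of no other proof for GALA. Halder et al. [5] retain GALA's inner constraint and change the outer objective, after criticizing objectives built on mutual information alone. The idea behind our proof, that what is private to one view adds nothing to what two views share, is standard in multi-view learning [6, 7]. Our part is to apply it to Eq. 2 and to determine what happens at ties.

## 3 Pitfalls of the Stated Guarantee

We test Claim 2.1 on the two-piece graphs of [1], which derive from the two-bit environments of Kamath et al. [8]. The probabilities are those of the example in [1, Prop. 3.2].

**Definition 3.1** (Two-piece cliques). *Fix $k=s_c\ge1$ and two equally likely environments with $\beta_e\in\{0.1,0.2\}$.*

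*(a) Draw $Y$ uniformly from $\{-1,1\}$.*

*(b) Obtain $C$ and $S$ by flipping $Y$ independently, with probabilities $0.25$ and $\beta_e$.*

*(c) Let $G_c$ be a $k$-clique colored red or blue according to $C$. Let $G_s$ be a $k$-clique colored green or yellow according to $S$. Join them by one edge.*

Conditions i) and ii) hold, since the law is PIIF and $0.1$, $0.2$, $0.25$ are distinct numbers below $1/2$. The best classifier on the training distribution predicts $S$. Dividing the data by its correctness, as GALA does, gives the subsets $\{S=Y\}$ and $\{S\ne Y\}$. Both spurious subgraphs are then constant given $Y$, so iii) and Assumption 2.2 hold for every pairing.

### 3.1 Pitfalls of subgraph selection

Call a featurizer *lossless* if its output determines $(C,S)$. One example of size exactly $s_c$ is

$$g_{\rm switch}(G)=\begin{cases}G_c,& C=S,\\ G_s,& C\ne S.\end{cases}$$

Its four possible outputs have four different colors.

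**Proposition 3.2.** *On two-piece cliques, fix any subsets, any pairing, and any class of featurizers containing a lossless one of size at most $s_c$. Then Eq. 2 has a solution, and every solution $g$ has $g(G)\not\perp E$. In particular, Claim 2.1 is false.*

Appendix A.1 has the proof. The featurizer $g_{\rm switch}$ passes information through its choice of what to keep, a phenomenon studied for feature selectors by Jethani et al. [9]. The calculation in [1] tacitly excludes it, by treating the retained parts of $G_c$ and $G_s$ as functions of $C$ and $S$ separately. We make that restriction explicit.

**Assumption 3.3** (Split featurizers). *Eqs. 1 and 2 range over all featurizers $g(G)=(a(G_c),b(G_s))$ such that $a(x)\subseteq x$, $b(z)\subseteq z$ and $|a(x)|+|b(z)|\le s_c$, for every value $x$ of $G_c$ and every value $z$ of $G_s$.*

This class treats the two pieces symmetrically, so it does not reveal which is invariant. We write $J(a)$ for the value of $J$ when $b$ is always empty.

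### 3.2 Pitfalls of a spare budget

Split featurizers can still be lossless. For $k\ge2$, let $g_{\rm mix}$ keep $k-1$ nodes of $G_c$ and one node of $G_s$. It sees both colors, so Prop. 3.2 applies. This is exactly the kind of exchange considered in [1], and here it produces a tie.

Ties also arise when $G^p$ and $G^n$ are drawn independently given $Y$. Then $J$ is identically zero and the inner maximization excludes nothing. In both situations, the inner optimum is reached without spending the whole budget on $G_c$.

**Assumption 3.4** (Tight budget). *If $a(x)\subseteq x$ and $|a(x)|<s_c$ for all $x$, then $J(a)<J(g^*)$.*

This condition concerns only the invariant subgraphs and their pairing.

**Corollary 3.5.** *Claim 2.1 remains false after adding Assumption 2.2 and just one of Assumptions 3.3 and 3.4.*

Appendix A.2 has the proof. We next show that the two together suffice.

## 4 Learning Invariance via Data Processing

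### 4.1 Spurious subgraphs as independent noise

Given $Y$, Assumption 2.2 separates the invariant pair from the spurious pair, and condition iii) separates the two spurious subgraphs. Hence

$$(G_c^p,G_c^n),\quad G_s^p,\quad G_s^n\quad\text{are mutually independent given }Y. \tag{4}$$

Now let $(X,X')$, $N$ and $N'$ be any variables that are mutually independent given $Y$. For all functions $\varphi,\psi$,

$$
\begin{aligned}
I\big(\varphi(X,N);\psi(X',N')\mid Y\big)
&\le I(X,N;X',N'\mid Y)\\
&=I(X;X'\mid Y)+I(X;N'\mid X',Y)+I(N;X',N'\mid X,Y)\\
&=I(X;X'\mid Y).
\end{aligned}
\tag{5}
$$

The three steps are data processing, the chain rule and independence. Applied to the variables in Eq. 4, this reads $J(g)\le J(g^*)$, which replaces the whole argument of [1, Appendix E.5].

The comparison made there holds the subgraph $h(G^n)$ extracted from $G^n$ fixed. That is the case $X=G_c^p$, $N=G_s^p$, $X'=h(G^n)$, with $N'$ constant.

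### 4.2 Theoretical analysis

**Theorem 4.1.** *Let $|G_c|=s_c\ge1$ for all $G_c$, and assume i), iii) and Assumption 2.2.*

*(a) Every featurizer $g$, of any size, satisfies $J(g)\le J(g^*)$.*

*(b) Under Assumption 3.3, all maximizers of $J$ discard $G_s$ entirely if and only if Assumption 3.4 holds.*

*(c) Under Assumptions 3.3 and 3.4, $g^*$ solves Eq. 2. Every solution $g$ satisfies $(g(G),Y)\perp E$, and $P(Y\mid g(G))=P(Y\mid G_c)$ almost surely in every environment, seen or unseen. If variation sufficiency also holds, every solution solves Eq. 1 and so yields an invariant GNN.*

Appendix A.4 has the proof. Part (b) applies Eq. 5 to the retained part of $G_c$: spurious nodes add nothing to $J$, and a tight budget leaves no room for them. Variation consistency is never used, which is why the order of $H(C\mid Y)$ and $H(S\mid Y)$ creates no cases.

**FIIF shifts.** Assumption 2.2 is natural under PIIF but can fail under FIIF. Eq. 5 offers an alternative there. Let $N^p$ and $N^n$ collect the environment and noise that generate each spurious subgraph, and suppose Eq. 4 holds with these in place of $G_s^p$ and $G_s^n$. Each graph is a function of its invariant subgraph and its own $N$, so Eq. 5 gives (a) again.

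Since $I(G;Y)=I(G_c;Y)$, the featurizer $g^*$ then solves Eq. 2. By Eq. 3, every solution has $P(Y\mid g(G))=P(Y\mid G)=P(Y\mid G_c)$ on the training distribution. This weaker conclusion needs neither Assumption 3.3 nor 3.4.

## 5 An Example

The budget can be tight at every size $s_c=k$. Let $G_c$ be a clique on $k$ nodes of distinct types, each carrying one of $q\ge2k$ colors, and let featurizers keep induced subgraphs. Suppose all $q^k$ colorings have positive probability under each label. Attach any PIIF spurious subgraph, and divide the data by any rule depending on $(G_s,Y)$ that leaves every label in both subsets.

Given $Y$, draw one common $G_c$, and draw the two spurious subgraphs from their subsets, independently of it and of each other. Then Eq. 4 holds and $J(a)=H(a(G_c)\mid Y)$. A map $a$ that always drops a node has at most

$$(q+1)^k-q^k\le(\sqrt e-1)\,q^k<q^k$$

outputs. It therefore merges two colorings, and $J(g^*)-J(a)=H(G_c\mid a(G_c),Y)>0$. So Assumption 3.4 holds, however strong the spurious correlation is. Pairs of this kind model augmentations that preserve content [7].

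## 6 Conclusions

The invariant subgraph maximizes GALA's inner objective by data processing alone. Invariance of the solutions does not follow from the hypotheses stated in [1]. It does follow, by the same inequality, for split featurizers with a tight budget. Tightness requires paired graphs to share more than their label, and we do not show how to obtain such pairs without side information. Our results concern the population objective in Eq. 2. The contrastive loss implemented in [1] is a different quantity, and we do not dispute the experiments reported there.

## A Proofs

### A.1 Proof of Proposition 3.2

The graph is a function of $(C,S)$. By data processing, a lossless featurizer maximizes both $J(g)$ and $I(g(G);Y)$, whatever the pairing. It therefore solves Eq. 2, and every solution has $I(g(G);Y)=I(C,S;Y)$.

By Eq. 3, $g(G)$ then determines $P(Y=1\mid C,S)$. On the training distribution, $S$ is flipped with probability $0.15$, so the posterior odds are $3^{C}(17/3)^{S}$. Their four values $17$, $17/9$, $9/17$, $1/17$ are distinct. Hence $g(G)$ determines $(C,S)$, and in particular whether $C=S$. But

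$$P^e(C=S)=\tfrac34-\tfrac12\beta_e$$

equals $0.70$ in one environment and $0.65$ in the other. Thus $g(G)\not\perp E$. The hypotheses of Claim 2.1 were checked after Def. 3.1, and $g_{\rm switch}$ is lossless, so the claim fails. ∎

The failure also affects prediction. The odds exceed $1$ exactly when $S=1$, so every solution predicts $S$. Its error in a test environment with $\beta=0.9$ is $0.9$, against $0.25$ for $g^*$.

### A.2 Proof of Corollary 3.5

Use Def. 3.1 with the subsets $\{S=Y\}$ and $\{S\ne Y\}$, so that i)–iii) and Assumption 2.2 hold.

For Assumption 3.3 alone, take $k=2$. Then $g_{\rm mix}$ is split and lossless, and Prop. 3.2 applies.

For Assumption 3.4 alone, take $k=1$ and pair the graphs so that $C^p=C^n$. This is possible because $C$ has the same law given $Y$ in both subsets. The only map $a$ of size less than $1$ is the empty one, and $J(a)=0<H(C\mid Y)=J(g^*)$. The budget is therefore tight, yet Prop. 3.2 applies with $g_{\rm switch}$. ∎

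### A.3 The need for Assumption 2.2

In Def. 3.1 with $k=2$, choose two subsets in which all eight values of $(C,S,Y)$ are equally frequent. Pair them by taking independent fair signs $Y,C^p,C^n,W$ and setting $S^p=WC^p$ and $S^n=WC^n$. Then $S^p\perp S^n\mid Y$, so i)–iii) hold. However, $J(g^*)=0$, while

$$J(g_{\rm mix})=I(C^p,W;C^n,W)=1\text{ bit}.$$

### A.4 Proof of Theorem 4.1

**(a)** By Eq. 4, we may apply Eq. 5 with $(X,X')=(G_c^p,G_c^n)$, $(N,N')=(G_s^p,G_s^n)$ and $\varphi=\psi=g$.

**(b)** Let $g=(a,b)$ be split. Eq. 5 with $(X,X')=(a(G_c^p),a(G_c^n))$ and the same $N,N'$ gives $J(g)\le J(a)$. Data processing gives the reverse inequality, so $J(g)=J(a)$.

Suppose the budget is tight and $g$ is a maximizer. Then $J(a)=J(g^*)$, so $|a(x)|=s_c$ for some $x$. The size constraint now forces $b(z)$ to be empty for every $z$.

If the budget is not tight, some $a$ with $|a(x)|<s_c$ for all $x$ attains $J(g^*)$. Adding one node of $G_s$ gives a maximizer that does not discard $G_s$.

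**(c)** By (b), the output of every maximizer of $J$ is a function of $G_c$. It therefore satisfies $(g(G),Y)\perp E$ and $I(g(G);Y)\le I(G_c;Y)$. By (a), $g^*$ is a maximizer. Hence $g^*$ solves Eq. 2, and every solution has $I(g(G);Y)=I(G_c;Y)$. Eq. 3 gives $P(Y\mid g(G))=P(Y\mid G_c)$. This holds in every environment, because they all share the law of $(G_c,Y)$.

It remains to show that no featurizer $g'=(a',b')$ feasible for Eq. 1 exceeds $I(G_c;Y)$. Under FIIF, this follows from $I(G;Y)=I(G_c;Y)$. Under PIIF, put $B=b'(G_s)$. Feasibility gives $(B,Y)\perp E$, so variation sufficiency forces $I(B;Y)=0$. Since also $I(B;G_c\mid Y)=0$, the chain rule shows that $B$ is independent of $(G_c,Y)$. Therefore

$$I(g'(G);Y)\le I(G_c,B;Y)=I(G_c;Y).\qquad∎$$
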